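# A Sharp Limit on the Restart-Test Interval of an Accelerated Proximal Method for Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Murphey's accelerated methods AGPM-PGO and AGPM-PGO\* for pose graph optimization test for sufficient decrease once every $N_0$ steps. Convergence to first-order critical points was proved for $N_0=1$ and observed empirically for larger $N_0$. In this paper, we show that, with a positive sufficient-decrease parameter, AGPM-PGO\* has this guarantee on all instances if and only if $N_0\le 3$. The positive result covers both methods and needs no proximal regularization. For every $N_0\ge4$ and every choice of the other parameters, we construct a planar instance on which AGPM-PGO\* passes every test, strictly decreases the objective, and converges to a point that is not critical. This happens from an open set of initial rotations that contains the chordal initialization. The failure, from a specified initial point, extends to every higher dimension.

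## 1 Introduction

Pose graph optimization (PGO) is the problem of recovering rigid-body poses from noisy measurements of their relative positions and orientations. It is a standard component of simultaneous localization and mapping (SLAM) [5]. First-order methods are attractive for PGO because their steps are cheap and easy to parallelize.

Several such methods [1–4] use Nesterov's momentum [6]. Since PGO is non-convex, they are safeguarded by a restart test in the spirit of [7, 8]. The methods AGPM-PGO and AGPM-PGO\* of Fan and Murphey [1] save objective evaluations by running the test only once every $N_0$ steps. Their Theorem 4 proves that the Riemannian gradient tends to zero when $N_0=1$ and the majorization is strict. The authors report that convergence was always observed for $N_0>1$, and their SLAM experiments run AGPM-PGO\* with $N_0=10$ and no regularization. The guarantees in [2–4] also use a test at every step. To our knowledge, no guarantee or counterexample has been published for any $N_0\ge2$.

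In this paper, we determine how far the theorem extends. For $N_0\le3$, both methods drive the gradient to zero, even without strict majorization. For every $N_0\ge4$, AGPM-PGO\* can converge to a non-critical point. In particular, this can happen with the parameters and the chordal initialization [9] used in the experiments of [1]. The inner iterates are attracted to an oscillation of period $2N_0$ that passes through the same point every $N_0$ steps, so the test never sees it.

Cycles are a known way to refute convergence of momentum methods. Lessard, Recht and Packard [10] found an attracting cycle of the heavy-ball method. Goujaud, Dieuleveut and Taylor [11, 12] developed a systematic approach, including robust cycles on roots of unity, and one-dimensional cycles are studied in [13]. Our starting point, a sampled sinusoid, follows this line of work. In those papers the objective may be chosen from a large function class. Here both the objective and the proximal metric must come from one pose graph, the momentum starts at zero, and every test must be passed.

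To make the cycle attracting, we borrow the idea of stabilizing a periodic orbit by small feedback [14]. The algorithm cannot be modified, so we build the controller out of additional poses.

Section 2 fixes notation, and Section 3 describes the problem and the methods. Section 4 treats $N_0\le3$. Section 5 identifies a class of iterations that planar PGO can realize, and Section 6 gives the counterexamples. Section 7 concludes. All proofs are in Appendix A.

## 2 Notation

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. For $Q\succeq0$, we write $\|X\|_Q^2=\operatorname{trace}(XQX^\top)$. The Riemannian gradient is $\operatorname{grad}F$. The imaginary unit is $\mathbf i$, the unit circle in $\mathbb C$ is $\mathbb T$, and $z^*$ is the conjugate transpose of $z$. For a vector $h$ with nonzero entries, $P(h)$ has entries $h_i/|h_i|$. The vector of ones is $\mathbf 1$, and $e_i$ is a coordinate vector. We write $a_j\asymp b_j$ if $a_j/b_j$ lies between two positive constants.

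## 3 Problem Formulation

### 3.1 PGO and Its Generalized Proximal Operators

An instance is a weakly connected directed graph on $n$ poses. Each edge $(i,l)$ has a measurement $(\widetilde R_{il},\tilde t_{il})\in SE(d)$ and weights $\kappa_{il}\ge0$ and $\tau_{il}>0$. For $X=[t\ \ R]\in\mathbb R^{d\times n}\times SO(d)^n$, the objective is $F(X)=\frac12\|X\|_M^2$, in which

$$\|X\|_M^2=\sum_{(i,l)}\Big(\kappa_{il}\|R_i\widetilde R_{il}-R_l\|^2+\tau_{il}\|R_i\tilde t_{il}+t_i-t_l\|^2\Big).\tag{1}$$

For a parameter $\alpha\ge0$, the majorizing matrix $\Gamma\succeq M$ of [1] is given by

$$\|X\|_\Gamma^2=\alpha\|X\|^2+2\sum_{(i,l)}\Big(\kappa_{il}\big(\|R_i\|^2+\|R_l\|^2\big)+\tau_{il}\big(\|R_i\tilde t_{il}+t_i\|^2+\|t_l\|^2\big)\Big).\tag{2}$$

AGPM-PGO, as analyzed in [1, Appendix B.4], uses the operator

$$\operatorname{prox}(Y)\in\arg\min_{X\in\mathbb R^{d\times n}\times SO(d)^n}\ F(X)+\tfrac12\|X-Y\|_{\Gamma-M}^2.\tag{3}$$

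AGPM-PGO\* eliminates the translations. Define $\Gamma'\succeq M'$ by

$$\|R\|_{M'}^2=\min_t\|[t\ \ R]\|_M^2,\qquad \|R\|_{\Gamma'}^2=\min_t\|[t\ \ R]\|_\Gamma^2.$$

Let $t(R)$ be the least-norm minimizer in the first problem, which is linear in $R$, and put $X(R)=[t(R)\ \ R]$. All iterates and extrapolated points of AGPM-PGO\* have this form. Its operator is $\operatorname{prox}(X(Z))=X(R^+)$, in which

$$R^+\in\arg\min_{R\in SO(d)^n}\ \tfrac12\|R\|_{M'}^2+\tfrac12\|R-Z\|_{\Gamma'-M'}^2.\tag{4}$$

Since $\Gamma'$ is block diagonal, $R_i^+$ maximizes $\operatorname{trace}(R_i^\top\theta_i)$, where $\theta=Z(\Gamma'-M')$. This is the update in [1, Algorithm 3].

### 3.2 The AGPM-PGO and AGPM-PGO\* Methods

The momentum coefficients are

$$s_0=1,\qquad s_{j+1}=\frac{1+\sqrt{1+4s_j^2}}2,\qquad\beta_j=\frac{s_j-1}{s_{j+1}}.$$

An *accelerated step* forms $Y=X+\beta_j(X-X^-)$ and replaces $(X^-,X,j)$ by $(X,\operatorname{prox}(Y),j+1)$.

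Both methods have parameters $N_0\ge1$, $\delta\ge0$ and $\eta\in(0,1]$. They start with $X^-=X=X^{(0)}$, $j=0$ and $f^{(0)}=F(X^{(0)})$. Outer iteration $k$ proceeds as follows [1, Algorithm 4].

1. Take $N_0$ accelerated steps from $X^{(k)}$, and call the result $V$.
2. Test whether
$$F(V)\le f^{(k)}-\delta\|V-X^{(k)}\|^2.\tag{5}$$
3. If so, *accept*: set $X^{(k+1)}=V$ and keep $X^-$ and $j$.
4. Otherwise, *restart*: obtain $X^{(k+1)}$ by applying $\operatorname{prox}$ to $X^{(k)}$ a total of $N_0$ times, and set $X^-=X=X^{(k+1)}$ and $j=0$.
5. Set $f^{(k+1)}=(1-\eta)f^{(k)}+\eta F(X^{(k+1)})$.

## 4 Convergence for $N_0\le3$

The test (5) controls only the sum of the $N_0$ inner displacements. For up to three steps, this turns out to control the gradient as well.

**Theorem 1.** *Let $\alpha\ge0$, $\delta>0$ and $\eta\in(0,1]$. Run AGPM-PGO or AGPM-PGO\* on any instance, with ties in (3) or (4) broken arbitrarily. Then,*

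*(a) $\sum_k\|\operatorname{grad}F(X^{(k)})\|^2<\infty$ if $N_0\le2$;*

*(b) $\operatorname{grad}F(X^{(k)})\to0$ if $N_0=3$;*

*(c) the conclusion of (a) holds for every $N_0$ if $\|V-X^{(k)}\|$ in (5) is replaced by $\|V-Y\|$, where $Y$ is the last extrapolated point.*

*Proof.* See Appendix A.1.

Part (c) applies the test of Li and Lin [8] to the last inner step. We record it because it removes the failure described below at no extra cost.

## 5 The Generalized Proximal Operator for Planar PGO

In this section, $d=2$. As in [16], we identify $\mathbb R^2$ with $\mathbb C$ and scaled rotations $R_i$ with complex numbers $z_i$, so that $\|R_i\|^2=2|z_i|^2$.

By (1) and (2), $\|R\|_{M'}^2$ and $\|R\|^2_{\Gamma'}$ become Hermitian forms in $z$, and the second is diagonal. Write $\|R\|_{\Gamma'-M'}^2=z^*Bz$, and call $B$ the *iteration matrix* of the instance. On $\mathbb T^n$,

$$F(X(z))=\text{const}+\varphi(z),\qquad\varphi(z)=-\tfrac12z^*Bz.$$

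The derivative of $\varphi$ with respect to the angle of $z_i$ is $-\operatorname{Im}(\overline{z_i}(Bz)_i)$. Until a restart occurs, the inner iterates of AGPM-PGO\* are

$$y^j=z^j+\beta_j(z^j-z^{j-1}),\qquad z^{j+1}=P(By^j),\qquad z^{-1}=z^0,\tag{6}$$

provided that $By^j$ has no zero entry. This is the generalized power method [17] with momentum. We call $(By^j)_i$ the *field* of pose $i$.

Not every positive semidefinite matrix is an iteration matrix, so we describe a sufficiently rich class. Call a Hermitian matrix $H$ *dominant* if there are $w_i>0$ with

$$H_{ii}w_i>\sum_{l\ne i}|H_{il}|w_l\qquad\text{for all }i.$$

Dominance is an open condition and is preserved under congruence by positive diagonal matrices. It also has a *bordering property*: we may append rows and columns with arbitrary Hermitian off-diagonal entries, as long as the new diagonal entries are large enough. To see this, first give the new indices small weights $w_i$ and then choose their diagonal entries.

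Call $B$ *admissible* if its indices include an *anchor* $0$ and *twins* $1,\dots,m,1',\dots,m'$ with $m\ge2$, and

$$z^*Bz=\sum_{i=1}^m a_i|z_i-z_{i'}|^2+\Big|\sum_{i=1}^m a_i(z_i+z_{i'})\Big|^2+z^*Hz.\tag{7}$$

Here $a_i>0$, $\sum_i a_i=1$, and $H$ is a dominant matrix whose block on the $2m$ twins is diagonal.

The chordal initialization minimizes the rotational part of (1) over unconstrained matrices with $R_0=I$, and then projects each matrix onto the rotations.

**Theorem 2.** *Let $B$ be admissible and $\alpha\ge0$. Let $\mathcal U\subset\mathbb T^n$ be a neighbourhood of a point $z^\circ$ with $z^\circ_0=1$. There is a constant $C_t$ such that, for every sufficiently large $W$, some planar instance on the complete directed graph, with all weights positive, has the following properties:*

*(a) its iteration matrix is exactly $WB$;*

*(b) $\|X(z)-X(z')\|\le C_t\|z-z'\|$ for all $z,z'$;*

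*(c) its chordal initialization lies in $\mathcal U$.*

*Proof.* See Appendix A.2.

## 6 Counterexamples for $N_0\ge4$

The threshold can be seen in the sequence $p_j=\sin(\pi j/N)$, which vanishes every $N$ steps. The extrapolation $2p_{j-1}-p_{j-2}$ is a sinusoid that lags behind $p_j$. The lag is less than half a step exactly when $2\cos(\pi/N)>1$, that is, when $N\ge4$. In that case $p_j$ is a nondecreasing function of its extrapolation, and the twins in (7) can compute such a function.

We then add three kinds of poses. *Timers* drive the twins until the momentum is large, *amplifiers* make the cycle attracting, and two *observers* make the sampled point non-critical.

**Theorem 3.** *For every $N\ge4$, there are an admissible $B$, an index $o$, an open neighbourhood $\mathcal U\subset\mathbb T^n$ of a point $z^\circ$ with $z_0^\circ=1$, and constants $c,C>0$ with the following property. For every $z^0\in\mathcal U$, no field in (6) vanishes, and for all $k\ge0$,*

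*(a) $\varphi(z^{kN})-\varphi(z^{(k+1)N})\ge c(k+1)^{-2}$;*

*(b) $\|z^{(k+1)N}-z^{kN}\|\le C(k+1)^{-2}$;*

*(c) $\big|\operatorname{Im}\big(\overline{z_o^{kN}}\,(Bz^{kN})_o\big)\big|\ge c$.*

*Proof.* See Appendix A.3.

Theorems 2 and 3 yield our main result.

**Theorem 4.** *Let $N_0\ge4$, $\alpha\ge0$, $\delta\ge0$ and $\eta\in(0,1]$. There are a planar instance with positive weights and an open set of initial rotations, containing the chordal initialization, from each of which AGPM-PGO\* behaves as follows:*

*(a) every subproblem (4) has a unique solution, and every test (5) is passed;*

*(b) $F(X^{(k)})$ is strictly decreasing, and $X^{(k)}$ converges;*

*(c) $\inf_k\|\operatorname{grad}F(X^{(k)})\|>0$, so the limit is not a critical point.*

*For every $d\ge3$, there are also an instance, with some $\kappa_{il}=0$, and an initial iterate for which (a)–(c) hold.*

*Proof.* See Appendix A.4.

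Since no restart occurs, the gradient also fails to tend to zero on these instances for the unsafeguarded method NAG-PGO\* of [1].

## 7 Conclusions

We have shown that the convergence guarantee of AGPM-PGO\* extends from $N_0=1$ to $N_0\le3$ and no further. In the plane, perturbing the initial point slightly does not remove the failure, whereas changing one term of the test does.

Our instances have strongly inconsistent measurements and weights of very different sizes. They therefore do not conflict with the benchmark results of [1], and they say nothing about small noise. We have not determined the threshold for AGPM-PGO, for which we prove only the positive result.

## A Proofs

We first collect some facts about the momentum. The increments $s_{j+1}-s_j$ lie in $(\frac12,\frac23)$, so

$$\frac{3}{2s_{j+1}}\le1-\beta_j\le\frac5{3s_{j+1}}.$$

As a function of $s=s_j$, the coefficient $\beta_j$ has derivative $2(1+r+4s)/(r(1+r)^2)\asymp s^{-2}$, where $r=\sqrt{1+4s^2}$. Thus $\beta_j$ increases to $1$, and

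$$\beta_1\ge\tfrac16,\quad\beta_3\ge\tfrac13,\quad1-\beta_j\asymp(j+1)^{-1},\quad\beta_{j+1}-\beta_j\asymp(j+1)^{-2}.\tag{A.1}$$

Since $s_{j+2}\ge2$, we have $s_{j+3}\le\frac43s_{j+2}$ and $s_{j+4}\le\frac53s_{j+2}$. Hence $(1-\beta_{j+2})+(1-\beta_{j+3})\ge2/s_{j+2}\ge1-\beta_{j+1}$, that is,

$$\beta_{j+2}-\beta_{j+1}\le1-\beta_{j+3}.\tag{A.2}$$

### A.1 Proof of Theorem 1

For AGPM-PGO, let $Q=\Gamma-M$ and $|X|=\|X\|_Q$. For AGPM-PGO\*, let $Q=\Gamma'-M'$ and $|X|=\|R\|_Q$. Let $\langle\cdot,\cdot\rangle$ be the associated semi-inner product, and let $L$ be the largest eigenvalue of $Q$.

Consider a step $X^+=\operatorname{prox}(X+\beta v)$, and put $v^+=X^+-X$. Comparing $X^+$ with the feasible point $X$ in (3) or (4) gives

$$F(X^+)-F(X)\le\beta\langle v,v^+\rangle-\tfrac12|v^+|^2.\tag{A.3}$$

The first-order optimality condition, together with $\|ZQ\|^2\le L\|Z\|_Q^2$, gives

$$\|\operatorname{grad}F(X^+)\|\le\sqrt L\,|v^+-\beta v|.\tag{A.4}$$

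For (4), this uses $\nabla F(X(R))=[0\ \ RM']$.

Write $F_k=F(X^{(k)})$, $g_k=\|\operatorname{grad}F(X^{(k)})\|$ and $\Delta_k=X^{(k+1)}-X^{(k)}$. By (A.3), steps with $\beta=0$ do not increase $F$. Induction then gives $F_{k+1}\le f^{(k+1)}\le f^{(k)}$. Since $f^{(k)}-f^{(k+1)}=\eta(f^{(k)}-F_{k+1})$ and $F\ge0$, the series $\sum_k(f^{(k)}-F_{k+1})$ converges. Consequently $F_k$ converges, and (5) gives

$$\sum_{k\text{ accepted}}|\Delta_k|^2<\infty.\tag{A.5}$$

If iteration $k$ restarts, then (A.3) and (A.4) give

$$g_{k+1}^2\le2L(F_k-F_{k+1})\le2L(f^{(k)}-F_{k+1}),$$

which is summable. It remains to treat the accepted iterations.

Let $j$ be the counter and $v_0=X-X^-$ at the start of iteration $k$. Write $b_p=\beta_{j+p}$, and let $v_1,\dots,v_{N_0}$ be the inner displacements. Define

$$u_k=b_0v_0,\qquad E_k=F_k+\tfrac12|u_k|^2.$$

After a restart, $u_{k+1}=0$ and $E_{k+1}\le E_k$. For an accepted iteration, we sum (A.3) and use $\langle u_k,v_1\rangle-\frac12|v_1|^2\le\frac12|u_k|^2$ to obtain

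$$F_{k+1}\le E_k+\sum_{p=2}^{N_0}\Big(b_{p-1}\langle v_{p-1},v_p\rangle-\tfrac12|v_p|^2\Big).\tag{A.6}$$

In this case we also have $u_{k+1}=b_{N_0}v_{N_0}$ and $g_{k+1}\le\sqrt L(|v_{N_0}|+|v_{N_0-1}|)$.

**Proof of (a).** If $N_0=1$, then $v_1=\Delta_k$, and $v_0$ is zero or the preceding accepted displacement. So (A.5) suffices.

If $N_0=2$, then $\langle v_1,v_2\rangle=\langle\Delta_k-v_2,v_2\rangle\le\frac12|\Delta_k|^2-\frac12|v_2|^2$. By (A.1) and (A.6),

$$E_{k+1}\le E_k+\tfrac12|\Delta_k|^2-\tfrac1{12}|v_2|^2.$$

Since $E_k\ge0$, the values $|v_2|^2$ are summable over accepted iterations. So are the values $|v_1|^2=|\Delta_k-v_2|^2$, which proves (a).

**Proof of (b).** Using $v_1+v_3=\Delta_k-v_2$ and (A.2), we have

$$\begin{aligned}b_1\langle v_1,v_2\rangle+b_2\langle v_2,v_3\rangle&=b_1\langle v_2,\Delta_k-v_2\rangle+(b_2-b_1)\langle v_2,v_3\rangle\\&\le\tfrac14|\Delta_k|^2+\tfrac12(1-b_3)\big(|v_2|^2+|v_3|^2\big).\end{aligned}$$

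Hence (A.6) gives

$$E_{k+1}\le E_k+\tfrac14|\Delta_k|^2-\tfrac{b_3}2\Big(|v_2|^2+(1-b_3)|v_3|^2\Big),\qquad b_3\ge\tfrac13.$$

By (A.5), $E_k$ converges, and $|v_2|^2+(1-b_3)|v_3|^2$ is summable over accepted iterations. Since $F_k$ converges, so does $|u_k|$.

The limit of $|u_k|$ is zero. This is clear if there are infinitely many restarts. Otherwise $1-b_3\asymp1/k$, and summability forces $\liminf|v_3|=0$. Thus $|v_2|\to0$ and $|v_3|\le3|u_{k+1}|\to0$ along accepted iterations, which proves (b).

**Proof of (c).** With the modified test, the argument for (A.5) shows that $|V-Y|^2$ is summable over accepted iterations. Now apply (A.4). ∎

### A.2 Proof of Theorem 2

Let $S$ be the Hermitian matrix whose only nonzero entries are $S_{i0}=\overline{S_{0i}}=z_i^\circ/n$ for $i\ne0$. Choose $\nu>0$ so small that $H'=H-E_0$ is dominant, where $E_0=\nu(I+S)$. We approximate $B-E_0$ with translation measurements, and then correct the error exactly with rotation measurements.

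**Translation measurements.** We use the standard decomposition of a dominant matrix into terms supported on at most two indices [15]. Let $w$ witness the dominance of $H'$. For each pair $\{i,l\}$ with $H'_{il}\ne0$, there are $\rho_{il}>0$ and $\gamma_{il}\in\mathbb C$ such that

$$|H'_{il}|\Big(\frac{w_l}{w_i}|z_i|^2+\frac{w_i}{w_l}|z_l|^2\Big)+2\operatorname{Re}(H'_{il}\overline{z_i}z_l)=\rho_{il}|\gamma_{il}z_i-z_l|^2.$$

Each such pair can be ordered so that $l$ is not a twin. Summing gives

$$z^*H'z=\sum_{(i,l)}\rho_{il}|\gamma_{il}z_i-z_l|^2+\sum_i\rho_i|z_i|^2,\qquad\rho_i>0.\tag{A.7}$$

For now, set $\alpha=0$ and all $\kappa_{il}=0$. Given constants $c_i$, substitute $p_i=t_i+c_iz_i$ and write $\tilde t_{il}=c_i+b_{il}$. The edge $(i,l)$ then contributes

$$\tau_{il}|p_i-p_l+b_{il}z_i+c_lz_l|^2\quad\text{and}\quad2\tau_{il}\big(|p_i+b_{il}z_i|^2+|p_l-c_lz_l|^2\big)$$

to (1) and (2), respectively.

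Divide the poses into two groups: the primed twins, with root $2'$, and all other poses, with root $1$. For a large $\lambda$, let $c_l=\lambda$ for every non-twin $l$. Let $c_{i'}=1$ for $i\ne2$, let $c_2=-1$, and let the remaining constants be zero. In particular, both roots have constant zero. We use the following edges, which are all distinct.

| Edge | $b$ | $\tau$ |
|---|---|---|
| from each non-root to its own root | $0$ | $\Theta$ |
| $(i,i')$ for $1\le i\le m$, $i\ne2$ | $1$ | $a_i$ |
| $(2',2)$ | $-1$ | $a_2$ |
| $(i,l)$ as in (A.7) | $\lambda\gamma_{il}$ | $\rho_{il}/\lambda^2$ |
| from each pose $i$ to the root of the other group | $\lambda$ | $\rho_i/\lambda^2$ |

Let $\Theta\to\infty$. In the minimization that defines $\Gamma'$, this imposes $p=0$. In the one that defines $M'$, it makes $p$ constant on each group, which leaves only the variable $u=p_1-p_{2'}$.

Next let $\lambda\to\infty$. Then $u$ disappears from the last two kinds of edges, while the twin edges remain coercive in $u$. The contribution of the last two kinds to $\Gamma'-M'$ tends to (A.7). That of the twin edges tends to

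$$2\sum_ia_i\big(|z_i|^2+|z_{i'}|^2\big)-\min_u\sum_ia_i|u+z_i+z_{i'}|^2,$$

which equals the first two terms of (7).

The iteration matrix can therefore be made arbitrarily close to $B-E_0$. By continuity, this remains true after we add all missing directed edges with $\tilde t=0$ and sufficiently small $\tau>0$.

Fix these data, multiply all $\tau_{il}$ by $W$, and restore $\alpha$. The resulting iteration matrix is $WB_W$, where $B_W$ is the iteration matrix of the unscaled data with parameter $\alpha/W$. Hence we can arrange that $E=B-B_W$ lies in any prescribed neighbourhood of $E_0$ for all large $W$.

**Proof of (a).** Solve the nonsingular system $\sum_{l\ne i}(x_i+x_l)=E_{ii}$ for $x$. At $E=E_0$, we get $x_i+x_l=\nu/(n-1)>|E_{li}|$ for all $i\neq l$. The inequality $x_i+x_l>|E_{li}|$ persists near $E_0$. We can therefore choose rotation measurements $r_{il},r_{li}\in\mathbb T$ and positive weights with

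$$\frac{r_{il}+\overline{r_{li}}}2=\frac{E_{li}}{x_i+x_l},\qquad\kappa_{il}=\kappa_{li}=\frac{W(x_i+x_l)}4.$$

Each edge adds $2\kappa_{il}|z_ir_{il}+z_l|^2$ to the form of $\Gamma'-M'$. These terms sum to $Wz^*Ez$, so the iteration matrix is $WB$.

**Proof of (b).** The linear map $z\mapsto t(z)$ depends neither on $W$ nor on the rotation measurements.

**Proof of (c).** Scaled rotations and scaled reflections form orthogonal subspaces of $\mathbb R^{2\times2}$, and both are preserved by multiplication by rotations. The chordal relaxation therefore reduces to minimizing

$$\sum_{(i,l)}2\kappa_{il}|z_ir_{il}-z_l|^2=Wz^*\big(2\operatorname{diag}(E)-E\big)z$$

over $z\in\mathbb C^n$ with $z_0=1$. At $E=E_0$ this problem is strictly convex, with solution $z_i=z_i^\circ/n$ for $i\ne0$. That solution projects to $z^\circ$, so the projection lies in $\mathcal U$ when $E$ is close enough to $E_0$. ∎

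### A.3 Proof of Theorem 3

We build $B$ together with one *reference trajectory* of (6), adding poses in stages. In Steps 2 and 3, $B$ is real and the trajectory has entries $\pm1$. For such a trajectory, $y_i^j$ has the sign of $z_i^j$, and $1\le|y_i^j|\le3$. We say that the trajectory *has a margin* if $\inf_{i,j}z_i^{j+1}(By^j)_i>0$. Sufficiently small real changes of the fields then leave it unchanged.

#### Step 1: The cycle

Let $\omega=\pi/N$, $p_j=\sin j\omega$ and $q_j=2p_{j-1}-p_{j-2}$. Write $2e^{-\mathbf i\omega}-e^{-2\mathbf i\omega}=\varrho e^{-\mathbf i\gamma}$ with $\varrho>0$ and $|\gamma|\le\pi$, so that $q_j=\varrho\sin(j\omega-\gamma)$. Since $N\ge4$,

$$\varrho\sin\gamma=2\sin\omega\,(1-\cos\omega)>0,\qquad\varrho\sin(\tfrac\omega2-\gamma)=\sin\tfrac\omega2\,(2\cos\omega-1)>0.$$

Thus $0<\gamma<\omega/2$. In particular, $2\gamma$ is not a multiple of $\omega$, so $q_0,\dots,q_{2N-1}$ are distinct.

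The sine of an angle decreases with its circular distance from $\pi/2$. For the angles $j\omega$, unequal distances differ by at least $\omega$. A shift by $\gamma$ changes each distance by less than $\omega/2$. Hence $p_j<p_l$ implies $q_j<q_l$.

Sort the $2N$ values $q_j$. Only $p_0$ and $p_N$ vanish, so $q_0$ and $q_N$ are adjacent. Place a threshold $\vartheta_i$ inside each of the other $m=2N-2$ gaps, and define the $2N$-periodic sequences

$$\hat z_0^j=1,\qquad\hat z_i^j=\hat z_{i'}^j=\operatorname{sign}(q_j-\vartheta_i),\qquad\hat y^j=2\hat z^j-\hat z^{j-1}.$$

Poses added in Steps 2 and 3 will have the constant value $1$ in $\hat z$.

Let $a_i\ge0$ be half the increase of $p$ across gap $i$. Since $\min p=-\max p$, we have $\sum_{i=1}^ma_i\hat z_i^j=p_j$. Therefore $\sum_{i=1}^ma_i\hat y_i^j=q_{j+1}$, and

$$\hat z_i^{j+1}\Big(\sum_{l=1}^ma_l\hat y_l^j-\vartheta_i\Big)>0\qquad\text{for }1\le i\le m\text{ and all }j.\tag{A.8}$$

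Increase any zero $a_i$ slightly. Then rescale $a$ and $\vartheta$ by a common factor so that $\sum_i a_i=1$, keeping $\hat z$ fixed. Both operations preserve (A.8).

The cycle has three further properties.

- **(C1)** $\hat z^0=\hat z^N$.
- **(C2)** The vectors $\hat z^1,\dots,\hat z^{2N-1}$ are linearly independent, already in the coordinates $0,1,\dots,m$. Indeed, when they are sorted by $q_j$, their consecutive differences in these coordinates are the vectors $2e_1,\dots,2e_m$, and their anchor coordinate is $1$.
- **(C3)** Some twin changes sign at every step, and each twin changes sign once in each direction per period. This holds because consecutive states are distinct and $\{j:\hat z_i^j=1\}$ is a cyclic interval.

#### Step 2: Timers

Start with $H=\sigma I$ on the twins. By (A.8), we can choose $\sigma>0$ small, and a large multiple $J$ of $N$, so that

$$h_i(y)=2a_i\Big(\sum_{l=1}^ma_ly_l-\vartheta_i\Big)+\sigma y_i$$

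has the following property. For $j>J$, its value at $\hat z^j+\beta_j(\hat z^j-\hat z^{j-1})$ has sign $\hat z_i^{j+1}$ and is bounded away from zero.

Let $C_0$ bound all $|h_i(y)|$ for $y$ with entries in $[-3,3]$. Choose $\lambda_J,\dots,\lambda_1$ in this order so that

$$\lambda_p/3>C_0+2\sum_{r>p}\lambda_r.\tag{A.9}$$

Border $H$ with timers $[J],[J-1],\dots,[1]$, and finally with the anchor, which we also call $[0]$. Couple both twins $i$ and $i'$ to timer $[p]$ by the entry $\lambda_p\hat z_i^{p+1}$. Couple them to the anchor by the entry $-2a_i\vartheta_i-\sum_p\lambda_p\hat z_i^{p+1}$.

The only other off-diagonal entries link $[p-1]$ to $[p]$. When $[p-1]$ is added, choose this entry positive and larger than three times the sum of the absolute values of the other entries in row $[p]$. Then choose the diagonal entry of $[p-1]$ to preserve dominance. Make the anchor's diagonal entry also exceed three times the sum of the absolute values of the rest of its row. The resulting $B$ is admissible.

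Start the twins at $\hat z^0$, the anchor at $1$, and the timers at $-1$. The anchor stays at $1$, and $z_{[p]}^{j+1}=z_{[p-1]}^j$. Thus timer $[p]$ switches permanently to $1$ at time $p$. The twins $i$ and $i'$ stay equal, and their field is

$$h_i(y^j)+\sum_{p=1}^J\lambda_p\hat z_i^{p+1}\big(y_{[p]}^j-1\big).$$

The last factor equals $-2$ for $j<p$, equals $2\beta_p\ge\frac13$ for $j=p$, and vanishes for $j>p$. By (A.9), the field has sign $-\hat z_i^2$ at $j=0$ and sign $\hat z_i^{j+1}$ for $1\le j\le J$. For $j>J$, it equals $h_i(y^j)$.

Consequently the twins follow $\hat z^j$ for all $j\ne1$, the whole state is $\hat z^j$ for $j\ge J$, and the trajectory has a margin.

By (C1), the states $z^{kN}$ and $z^{(k+1)N}$ differ only in timers. Switch these timers in increasing order. Switching $[p]$ changes $\varphi$ by $-2\sum_{l\ne[p]}B_{[p]l}z_l$, which is negative because $z_{[p-1]}=1$. Hence

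$$\varphi(z^{kN})>\varphi(z^{(k+1)N})\ \text{ for }kN<J,\qquad z^{kN}=\hat z^0\ \text{ for }kN\ge J.\tag{A.10}$$

#### Step 3: Amplifiers

The sequence $\hat z$ is a periodic orbit of (6) with momentum $1$. Its *multipliers* are the eigenvalues of the derivative of the period map on pairs $(z^{j-1},z^j)$. One multiplier equals $1$, because (6) commutes with a common rotation of all poses. We now add poses so that all other multipliers, counted with multiplicity, have modulus below $\frac12$. In this step, $B$ and $n$ refer to Step 2.

*Gates.* For each $g=1,\dots,6$, we claim that $(\hat y^g)^\perp\subset\mathbb R^n$ is spanned by vectors $\ell$ satisfying

$$\ell\cdot\hat y^g=0,\qquad\ell\cdot\hat y^j>0\ \text{ for }j\not\equiv g\ (\mathrm{mod}\ 2N),\qquad\ell\cdot y^j\ge0\ \text{ for all }j\ge0.\tag{A.11}$$

Take a twin $i$ with $\hat z_i^g\ne\hat z_i^{g-1}$, and let $\ell_g=3e_0-\hat z_i^ge_i$. By (C3), $\ell_g$ satisfies the first two conditions. Also, $\ell_g\cdot\hat z^j\ge2$ and $\ell_g\cdot y^j\ge2(1-\beta_j)>0$.

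For $j>J$, the point $y^j$ is a convex combination of $\hat z^j$ and $\hat y^j$. So within $(\hat y^g)^\perp$, condition (A.11) follows from finitely many strict inequalities that hold at $\ell_g$. It therefore holds on a relatively open set, which proves the claim.

Let $U_g$ be a $gn\times n$ matrix whose rows satisfy (A.11) and span $(\hat y^g)^\perp$. Stack $U_1,\dots,U_6$ into a matrix $U$. We add one amplifier for each row of $U$, and call those belonging to $U_g$ *layer* $g$.

*The bordered matrix.* For $g=2,\dots,6$, choose an injective linear map $T_g:\mathbb R^{(g-1)n}\to\ker U_g^\top$, which exists by dimension count. Let $A$ be a symmetric matrix on the amplifiers with blocks

$$A_{g,g-1}=\tfrac12(T_g+U_gK_g).$$

Here $K_2=K_3=0$, and $K_4,K_5,K_6$ are chosen below. Apart from these blocks and their transposes, $A$ has only diagonal entries. They play no role in the choice of the $K_g$, and afterwards we take them large enough for the bordering property. Define

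$$B_\epsilon=\begin{bmatrix}B&\epsilon U_\epsilon^\top\\ \epsilon U_\epsilon&\epsilon^2A\end{bmatrix},\qquad U_\epsilon=U+\epsilon(\mathbf 1-A\mathbf 1)e_0^\top.$$

For small $\epsilon>0$, this matrix is admissible, by openness and diagonal congruence.

Start the amplifiers at $1$. Their fields are $\epsilon Uy^j+\epsilon^2\mathbf 1\ge\epsilon^2\mathbf 1$, so they remain at $1$. The old fields change by $O(\epsilon)$. For small $\epsilon$, the old poses therefore follow the same trajectory, there is still a margin, and (A.10) still holds.

*Linearization.* At the cycle, perturb the old poses by $\mathbf i\xi^j$ and the amplifiers by $\mathbf i\zeta^j/\epsilon$, with $\xi^j$ and $\zeta^j$ real. At a real field $h\ne0$, the derivative of $P$ sends $\mathbf ix$ to $\mathbf ix/|h|$.

For an amplifier with row $\ell$, the equation for $\zeta^{j+1}$ has the prefactor $\epsilon/(\ell\cdot\hat y^j+\epsilon)$. By (A.11), this tends to $1$ at the phase of its layer and to $0$ at every other phase. As $\epsilon\to0$, the linearized system thus converges to

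$$\begin{aligned}\xi^{j+1}&=\Lambda_j^{-1}(2u^j-u^{j-1}),&u^j&=B\xi^j+U^\top\zeta^j,\\ \zeta^{j+1}&=\Pi_j\big(U\chi^j+A(2\zeta^j-\zeta^{j-1})\big),&\chi^j&=2\xi^j-\xi^{j-1}.\end{aligned}\tag{A.12}$$

Here $\Lambda_j=\operatorname{diag}(|B\hat y^j|)$. The matrix $\Pi_j$ projects onto layer $g$ if $j\equiv g\in\{1,\dots,6\}$, and is zero otherwise. The common rotation corresponds to the solution $\xi^j=\hat z^j$, $\zeta^j=0$.

Consider the period map of (A.12) from times $(0,1)$ to times $(2N,2N+1)$. Since $2N\ge8$, its output has $\zeta^{2N}=\zeta^{2N+1}=0$. We will choose the $K_g$ so that every input with $\zeta^0=\zeta^1=0$ is mapped to a multiple of the common rotation.

For such an input, $\zeta^{g+1}$ is supported on layer $g$ for $g=1,\dots,6$. Its value $\zeta_g$ there satisfies

$$\zeta_1=U_1\chi^1,\qquad\zeta_g=T_g\zeta_{g-1}+U_g(\chi^g+K_g\zeta_{g-1})\quad(g\ge2).$$

The two summands lie in orthogonal subspaces, so $\zeta_{g-1}$ is a linear function of $\zeta_g$. Moreover, for $g\ge2$,

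$$u^{g+1}=B\xi^{g+1}+f_g,\qquad f_g=U_g^\top U_g(\chi^g+K_g\zeta_{g-1}).\tag{A.13}$$

*Layers 1 to 3 measure the perturbation.* Suppose that $\zeta_3=0$. Then $\zeta_1=\zeta_2=0$, and $U_g\chi^g=0$ for $g=1,2,3$. Hence $\chi^g=c_g\hat y^g$ for some scalars $c_g$, and $\xi^{g+1}=c_g\hat z^{g+1}$. Comparing the two expressions for $\chi^3$ gives

$$2c_2\hat z^3-c_1\hat z^2=c_3(2\hat z^3-\hat z^2).$$

By (C2), $c_1=c_2=c_3$.

By subtracting a multiple of the common rotation, we may restrict to the subspace of inputs for which the anchor coordinate of $\xi^4$ is zero. On that subspace, $\zeta_3=0$ implies $\xi^3=\xi^4=u^3=u^4=0$. These four vectors are therefore linear functions of $\zeta_3$.

*Layers 4 to 6 cancel the perturbation.* The range of $U_g^\top U_g$ is $(\hat y^g)^\perp$. For $g=4,5,6$ in turn, $\chi^g$ and $\xi^{g+1}$ are linear functions of $\zeta_3$, and $\zeta_3$ is a linear function of $\zeta_{g-1}$. By (A.13), we can choose $K_g$ to make $f_g$ any linear function of $\zeta_3$ with values in $(\hat y^g)^\perp$.

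By (C2), the vectors $\hat y^4,\hat z^6,\hat z^7$ are linearly independent. We can thus choose $f_4$ so that

$$\hat z^6\cdot(2u^5-u^4)=0,\qquad\hat z^7\cdot u^5=0.$$

Since $B$ is symmetric and $\Lambda_j^{-1}B\hat y^j=\hat z^{j+1}$, we have the identity

$$\hat y^j\cdot B\xi^{j+1}=\hat z^{j+1}\cdot(2u^j-u^{j-1}).$$

For $j=5$, it shows that $f_5=-B\xi^6$ is an allowed choice, and this gives $u^6=0$. For $j=6$, it then shows that $f_6=-B\xi^7$ is allowed, and this gives $u^7=0$. By (A.12), $\xi^j=0$ for $8\le j\le2N+1$, as required.

The square of the limiting period map therefore has its range in the line of common rotations. Its eigenvalues are $1,0,\dots,0$. Fix $\epsilon$ so small that all but one of the multipliers for $B_\epsilon$ have modulus below $\frac12$.

#### Step 4: Observers

By (C1) and (C2), there is a real vector $\ell$, supported on $0,1,\dots,m$, such that

$$\ell\cdot\hat z^j=\begin{cases}3,&j\equiv-2\pmod N,\\2,&j\equiv-1\pmod N,\\0,&\text{otherwise.}\end{cases}$$

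Add two poses $o$ and $o'$, both starting at $1$ and not coupled to each other. Their rows have entries $\varepsilon(\ell+\mathbf ie_0)^\top$ and $\varepsilon(\ell-\mathbf ie_0)^\top$ in the old columns, and diagonal entries $\varepsilon^2D$. For a fixed large $D$, the resulting Hermitian matrix is admissible for all $\varepsilon>0$. This is the final $B$, and $z^\circ$ is the initial point now specified. Put $\mu=\varepsilon D$ and assume $\mu\le\frac16$.

As long as the old poses follow their trajectory, $z_{o'}^j=\overline{z_o^j}$. The observers then add real terms of size $O(\varepsilon)$ to the old fields. By the margin and induction, the old trajectory is unchanged for small $\varepsilon$. Also,

$$z_o^{j+1}=P(\mathbf i+\ell\cdot y^j+w_j),\qquad w_j=\mu y_o^j,\qquad|w_j|\le\tfrac12.\tag{A.14}$$

The argument of $P$ has imaginary part at least $\frac12$, and $P$ is Lipschitz on that half-plane.

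Below, $C_1,C_2,C_3$ depend only on $N$. Let $d_j=|z_o^{j+N}-z_o^j|$. Then

$$|w_{j+N}-w_j|\le\mu\big(2d_j+d_{j-1}+2(\beta_{j+N}-\beta_j)\big).$$

The sequence $\ell\cdot z^j$ is $N$-periodic for $j\ge2$. So (A.1) and (A.14) give

$$d_{j+1}\le C_1\big((j+1)^{-2}+\mu(d_j+d_{j-1})\big)\qquad(j\ge3).$$

For $\mu\le1/(16C_1)$, induction from $d_2,d_3\le2$ yields

$$d_j\le C_2j^{-2},\qquad|w_{j+N}-w_j|\le C_3\mu j^{-2}\qquad(j\ge3).\tag{A.15}$$

Together with (A.10), this proves (b) for the reference trajectory.

For $k\ge1$ and $j=kN-1\ge3$, equation (A.14) reads

$$z_o^{kN}=P(\mathbf i+2-\beta_j+w_j).$$

For $\beta\in[0,1]$ and $|w|\le\frac12$, the point $\mathbf i+2-\beta+w$ lies in a compact subset of the open first quadrant. There, both $\operatorname{Re}P$ and $\partial_\beta\operatorname{Im}P$ are bounded below by a positive absolute constant. By (A.1) and (A.15), for small $\mu$ there is $c'>0$ with

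$$\operatorname{Im}z_o^{(k+1)N}-\operatorname{Im}z_o^{kN}\ge c'k^{-2},\qquad\operatorname{Re}z_o^{kN}\ge c'\qquad(k\ge1).\tag{A.16}$$

Since $\ell\cdot z^{kN}=0$, the observers contribute $-2\varepsilon\operatorname{Im}z_o^{kN}-\varepsilon^2D$ to $\varphi(z^{kN})$. For $kN\ge J$, (a) follows from (A.10) and (A.16). For the finitely many remaining $k$, it follows from the strict inequalities in (A.10) when $\varepsilon$ is small. Finally,

$$\operatorname{Im}\big(\overline{z_o^{kN}}(Bz^{kN})_o\big)=\varepsilon\operatorname{Re}z_o^{kN},$$

which proves (c) for the reference trajectory.

By (A.15), the observers converge to an $N$-periodic sequence. Thus the whole reference trajectory converges to a $2N$-periodic orbit of (6) with momentum $1$.

In the linearization at that orbit, the old block changes by $O(\varepsilon)$. The derivatives of all new values with respect to the observers are $O(\varepsilon)$, and the derivatives of the observers with respect to the old poses converge as $\varepsilon\to0$. The limiting period map is therefore block triangular, with the old multipliers and zeros as eigenvalues. Fix $\varepsilon$ so small that all but one of the multipliers still have modulus below $\frac12$.

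#### Step 5: Nearby initial points

Work on the quotient of $\mathbb T^n\times\mathbb T^n$ by common rotations. There the limiting period map has a fixed point at which its derivative has spectral radius below $\frac12$.

The actual maps from time $2Nr$ to time $2N(r+1)$ converge to this map in $C^1$ near the fixed point, because $\beta_j\to1$ and the fields are nonzero. In a suitable local norm, they are therefore $\frac34$-Lipschitz on a fixed ball about that point for all $r\ge r_0$. Increase $r_0$ so that, at these times, the reference trajectory lies in the concentric ball of half the radius. The first $2Nr_0$ steps depend smoothly on the initial point near $z^\circ$.

It follows that there are $C'>0$ and $\rho<1$ with the following property. For $z^0$ sufficiently near $z^\circ$, no field vanishes, and the state at time $j$ is within $C'\rho^j\|z^0-z^\circ\|$ of the reference state in the quotient.

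The left-hand sides of (a)–(c) are rotation-invariant functions of the state at time $kN$. They are Lipschitz near the reference state, uniformly in $k$, since the reference fields are bounded away from zero. As $\rho^{kN}=O((k+1)^{-2})$, all three estimates persist on a small neighbourhood $\mathcal U$ after adjusting $c$ and $C$. ∎

### A.4 Proof of Theorem 4

**The planar case.** Apply Theorem 3 with $N=N_0$, and then Theorem 2. Multiplying $B$ by $W$ does not change (6). Take $W$ large enough that $Wc\ge\delta C_t^2C^2$. For $z^0\in\mathcal U$ and $X_k=X(z^{kN})$, we have

$$F(X_k)-F(X_{k+1})\ge Wc(k+1)^{-2}\ge\delta\|X_{k+1}-X_k\|^2.\tag{A.17}$$

Since $f^{(k)}\ge F(X^{(k)})$, induction shows that every test is passed and that $X^{(k)}=X_k$. The fields are nonzero, so the subproblems have unique solutions. This proves (a).

Strict decrease follows from (A.17), and Theorem 3(b) makes the displacements summable. This proves (b). Theorem 3(c) bounds one component of the gradient away from zero, which proves (c).

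**Higher dimensions.** Embed the planar instance in the first two coordinates, letting its rotations act as the identity on the others. For each old pose $i$, the minimizing translation in (2) has the form $t_i=-R_im_i$. Here $m_i$ is a planar vector whose norm is at most $\max\|\tilde t_{il}\|$.

For each old pose $i$, each $p=3,\dots,d$ and each sign, attach a path $i\to a\to b$ with two new poses. Both edges have $\tau=1$ and $\widetilde R=I$. The first has $\kappa=0$ and $\tilde t=m_i\pm\lambda e_p$. The second has $\kappa=1$ and $\tilde t=0$.

The new translation residuals vanish at the optimal translations, since the new edges are bridges. The new rotations are thus decoupled from the old ones. Started at $I$, they have $\theta=(\alpha+2)I$ and stay at $I$.

For each $p$, the two new edges at $i$ add $4\|R_im_i+t_i\|^2+4\lambda^2\|R_ie_p\|^2$ to the terms of (2) that involve pose $i$. Hence they add exactly $4\lambda^2e_pe_p^\top$ to its block of $\Gamma'$. For planar iterates, it follows that

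$$\theta_i=\operatorname{diag}\big(\theta_i^{\mathrm{pl}},\,\sigma_iI_{d-2}\big),\qquad\sigma_i\ge4\lambda^2,$$

in which $\theta_i^{\mathrm{pl}}$ is the matrix from the planar run. These planar matrices are bounded, so we can choose $\lambda$ with $4\lambda^2>\|\theta_i^{\mathrm{pl}}\|$ throughout.

Let $R_i^+$ be the embedded planar update. Then $S=(R_i^+)^\top\theta_i$ is symmetric, and its planar block has positive trace. Thus any two eigenvalues of $S$ have a positive sum. If $O\in SO(d)\setminus\{I\}$ has rotation angles $\phi_r$ in planes with orthogonal projectors $\Pi_r$, then

$$\operatorname{trace}S-\operatorname{trace}(O^\top S)=\sum_r(1-\cos\phi_r)\operatorname{trace}(\Pi_rS)>0.$$

So $R_i^+$ is the unique solution over $SO(d)$. The planar trajectory is therefore reproduced, with the same objective values and angular derivatives.

Finally, the vertical offsets $\pm\lambda e_p$ are constant along this trajectory. The bound in Theorem 2(b) thus holds along it with a constant independent of $W$ and $\lambda$. Choosing first $W$ and then $\lambda$ large gives (A.17) with this constant, and (a)–(c) follow as before. ∎
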